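# Sharp corners of the L-curve and multiplicative regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The L-curve criterion selects a Tikhonov parameter by maximizing a curvature. Multiplicative regularization selects one by locally minimizing the product of the residual norm and the solution norm. Gorgin observed experimentally that the two methods usually give almost the same solution. We show that this agreement is forced whenever the corner is sharp.

Let $T$ be a bounded operator between real Hilbert spaces, let $T^*y\neq0$, and draw the L-curve with the natural logarithms of the two norms. If the curvature at some point is $\kappa\ge 8$, then the product has a strict local minimizer within relative distance $2/\sqrt\kappa$ of the Tikhonov solution at that point. The constant $8$ is optimal. We also find the optimal bound on the distance, in an energy norm, for every $\kappa\ge8$. No noise condition or source condition is needed.

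We then prove that the curvature has no local minimum above the optimal level $5.538\ldots$, and that a convex arc of the L-curve has at most one corner of curvature at least $8$. Distinct corners of this kind therefore give distinct local minimizers.

## 1 Introduction

### 1.1 Tikhonov regularization and multiplicative regularization

Let $X$ and $Y$ be real Hilbert spaces, let $T:X\to Y$ be bounded and linear, and let $y\in Y$ satisfy $T^*y\ne0$. These assumptions hold throughout. For $\alpha>0$ we write

$$x_\alpha=(T^*T+\alpha I)^{-1}T^*y,\qquad \rho(\alpha)=\|Tx_\alpha-y\|^2,\qquad \eta(\alpha)=\|x_\alpha\|^2 .$$

Multiplicative regularization seeks a local minimizer of

$$J(x)=\tfrac12\|Tx-y\|^2\|x\|^2$$

that is *nontrivial*, meaning that $J(x)>0$. We have $\nabla J(x)=\|Tx-y\|^2x+\|x\|^2T^*(Tx-y)$. The nontrivial stationary points are therefore the vectors $x_\alpha$ for which

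$$\alpha\,\eta(\alpha)=\rho(\alpha). \tag{1.1}$$

### 1.2 The L-curve criterion

The L-curve is the plane curve

$$\gamma(\alpha)=\big(\ln\|Tx_\alpha-y\|,\ \ln\|x_\alpha\|\big),\qquad\alpha>0 .$$

Its signed curvature $\kappa(\alpha)$ is positive where the curve bends like the letter L. If squared norms are plotted instead, all curvatures are halved.

**Definition 1.** A *convex arc* is a maximal interval of parameters on which $\kappa>0$. A *corner* is a local maximizer of $\kappa$ in a convex arc. A corner is *sharp* if its curvature is at least $8$.

The L-curve criterion selects a corner of greatest curvature.

### 1.3 The question and outline of the paper

Gorgin [4] compared the two methods on eight test problems and found similar solutions on six of them. The definitions do not explain this. Equation (1.1) says that the L-curve has slope $-1$, and a general plane curve can bend sharply without ever approaching that slope.

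We therefore ask: *how sharp must a corner be before multiplicative regularization has to have a solution next to it?*

Section 2 reviews earlier work. Section 3 shows that the answer is exactly $\kappa\geq8$ (Theorem 6) and gives the optimal comparison of the two solutions (Theorem 7). Section 4 bounds the local minima of the curvature (Theorem 8) and proves that a convex arc has at most one sharp corner (Theorem 10). It also shows that the two *parameters* can have different orders of magnitude while the solutions agree (Theorem 12).

## 2 Literature review

### 2.1 Multiplicative regularization

The multiplicative approach is due to van den Berg, van Broekhoven and Abubakar [11]. Regińska [9] proposed minimizing the product along the Tikhonov path and related its minimizers to the slope and convexity of the L-curve. Bazán and Francisco [1] studied this relation further and solved (1.1) by fixed-point iteration.

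Gorgin [4] proved that (1.1) is solvable for data that are sufficiently close to exact data and have a nonzero component orthogonal to the range. Gockenbach and Gorgin [3] proved weak convergence when this component is a sufficiently large part of the noise. Our existence theorem replaces such hypotheses by one number that can be computed from the data.

### 2.2 The L-curve method

The maximum-curvature rule was proposed by Hansen and O'Leary [7], and Hanke [5] showed that it can fail to converge for smooth solutions. The curvature formula (3.3) below is Hansen's [6]. The closest analysis is that of Kindermann and Raik [8]. They express the curvature through $\alpha\eta'/\eta$ and $\rho/(\alpha\eta)$, drop the dependence on the second quantity, and prove convergence of the resulting simplified rules under a noise condition. We keep both quantities and study how they vary together. We are not aware of an earlier curvature threshold for (1.1), a distance bound in terms of the curvature alone, or a uniqueness theorem for corners.

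Some of our tools are classical. The inequalities (3.1) are the Cauchy–Schwarz inequalities behind the concavity of reciprocal norms in secular equations [10]. Our comparison curves correspond to the simplest Gauss-type quadrature rules, and such rules were used to enclose the L-curve numerically in [2]. The proof of Theorem 10 uses the standard sweeping argument with a continuous family of barriers.

## 3 Multiplicative regularization near a point of large curvature

### 3.1 Notation

Let $\mu$ be the spectral measure of $TT^*$ associated with $y$, and put $v=\alpha/(\lambda+\alpha)$. Then

$$\rho=\int v^2\,d\mu,\qquad \alpha\eta=\int v(1-v)\,d\mu,\qquad W:=\int v^2(1-v)\,d\mu>0 .$$

Let $\beta$ and $\sigma^2$ be the mean and variance of $v$ under the probability measure $W^{-1}v^2(1-v)\,d\mu$. We define

$$a=\frac{W}{\alpha\eta},\qquad b=\frac W\rho,\qquad g=1-2a-2b,\qquad s=\frac ba=\frac{\alpha\eta}{\rho},\qquad\theta=\arctan s .$$

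Equation (1.1) now reads $s=1$. A dot denotes differentiation with respect to $\ln\alpha$.

### 3.2 Preliminaries

**Lemma 2.** *We have*

$$a\le\beta\le1-b, \tag{3.1}$$

*and $\sigma=0$ implies $\beta=a$. Moreover, $\dot\gamma=(b,-a)$,*

$$\frac{\dot a}{a}=1-3\beta+2a,\qquad \frac{\dot b}{b}=2-3\beta-2b,\qquad \dot s=gs,\qquad \dot\beta=\beta(1-\beta)-4\sigma^2, \tag{3.2}$$

*and*

$$\kappa=\frac{g\,ab}{(a^2+b^2)^{3/2}} . \tag{3.3}$$

*Every convex arc is contained in $(0,\|T\|^2)$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$W^2\le\int v(1-v)\,d\mu\int v^3(1-v)\,d\mu,\qquad W^2\le\int v^2d\mu\int v^2(1-v)^2d\mu .$$

These are (3.1). If $\sigma=0$, then $v=\beta$ almost everywhere for the measure $v(1-v)\,d\mu$, so $a=\beta$.

Since $\dot v=v(1-v)$, differentiation under the integral gives $\dot\rho=2W$, $\alpha\dot\eta=-2W$ and $\dot W=(2-3\beta)W$. The formulas for $\dot\gamma,\dot a,\dot b,\dot s$ follow. The weight $v^2(1-v)$ has logarithmic derivative $2-3v$, so

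$$\dot\beta=\mathrm E[v(1-v)]+\mathrm{Cov}(v,2-3v)=\beta(1-\beta)-4\sigma^2 .$$

The unit tangent is $(\sin\theta,-\cos\theta)$, and $\dot\theta=gab/(a^2+b^2)$. Dividing by $|\dot\gamma|$ gives (3.3).

Finally, $a$ is an average of $v$. For $\alpha\ge\|T\|^2$ we thus have $a\ge1/2$ and $g<0$. ∎

The next lemma is known in substance. See [9], and [4, Section 3.3] for matrices.

**Lemma 3.** *If $s(\alpha)=1$ and $g(\alpha)>0$, then $x_\alpha$ is a strict local minimizer of $J$.*

*Proof.* Let $B=T^*T+\alpha I$. Using $T^*(Tx_\alpha-y)=-\alpha x_\alpha$ and $\rho=\alpha\eta$, we obtain

$$\langle h,\nabla^2J(x_\alpha)h\rangle=\eta\langle h,Bh\rangle-4\alpha\langle x_\alpha,h\rangle^2 .$$

Now $\langle x_\alpha,h\rangle^2\le\langle x_\alpha,B^{-1}x_\alpha\rangle\langle h,Bh\rangle$ and $\alpha\langle x_\alpha,B^{-1}x_\alpha\rangle=a\eta$. Hence the Hessian is at least $(1-4a)\eta B=g\eta B$, which is coercive. ∎

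The analysis rests on two monotone quantities,

$$Q_+=\frac{a^2(1-a-b)}{b},\qquad Q_-=\frac{b^2(1-a-b)}{a}.$$

**Lemma 4.** *We have*

$$1-g^2=4s(1+s)\,Q_+=4s^{-1}(1+s^{-1})\,Q_- . \tag{3.4}$$

*On any interval where $g\ge0$, the function $Q_+$ is nonincreasing and $Q_-$ is nondecreasing. Wherever $\kappa>0$, we have $Q_\pm<1/\kappa$.*

*Proof.* Identity (3.4) follows from $1-g^2=4(a+b)(1-a-b)$.

Write $Q_+=a(1-a)/s-a^2$ and $Q_-=b(1-b)s-b^2$. By (3.2),

$$\dot Q_+=\frac gs\big(\dot a-a(1-a)\big)=-\frac{3ga}{s}(\beta-a),$$

$$\dot Q_-=gs\big(\dot b+b(1-b)\big)=3gsb\,(1-b-\beta).$$

The monotonicity follows from (3.1). Finally, (3.3) gives

$$\kappa Q_+=\tfrac12g(1+g)\cos^3\theta,\qquad \kappa Q_-=\tfrac12g(1+g)\sin^3\theta . \tag{3.5}$$

Both are less than $1$ when $0<g<1$. ∎

The following problem will turn out to be extremal.

**Example 5.** Let $q>0$, let $T:\mathbb R\to\mathbb R^2$ be given by $Tx=(x,0)$, and let $y=(1,\sqrt q)$. With $v=\alpha/(1+\alpha)$,

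$$\rho=q+v^2,\qquad\eta=(1-v)^2,\qquad a=v,\qquad s=\frac{v(1-v)}{q+v^2},\qquad Q_+\equiv q .$$

By (3.4), $g^2=1-4qs(1+s)$. By (3.5), $\kappa<1/q$ everywhere and $\kappa\to1/q$ as $\alpha\to0$.

Equation (1.1) becomes $v(1-2v)=q$. For $q>1/8$ it has no solution. For $q\le1/8$ its smallest solution is $v_M=(1-\sqrt{1-8q})/4$. On $0<v<v_M$ we then have $g>0$, and $s$ increases from $0$ to $1$.

### 3.3 Existence of a local minimizer

Large curvature at a single point forces the L-curve to turn through a wide angle.

**Theorem 6.** *Let $\tau\ge1$ and $\kappa(\alpha_0)\ge4\tau(1+\tau)$. Then $s$ takes each value in $[1/\tau,\tau]$ exactly once on the convex arc containing $\alpha_0$.*

*In particular, if $\kappa(\alpha_0)\ge8$, this arc contains exactly one solution $\alpha_M$ of (1.1), and $x_{\alpha_M}$ is a strict nontrivial local minimizer of $J$. Neither $4\tau(1+\tau)$ nor $8$ can be replaced by a smaller constant.*

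*Proof.* Let $I$ be the arc. By (3.2), $s$ is strictly increasing on $I$. By Lemma 4, $4\tau(1+\tau)Q_\pm(\alpha_0)<1$.

Suppose that $s\le\tau$ throughout $I$. For $\alpha\in I$ with $\alpha\ge\alpha_0$, Lemma 4 gives

$$g^2\ge1-4\tau(1+\tau)Q_+(\alpha_0)>0 .$$

This is impossible, because $I$ has a finite right endpoint and $g$ vanishes there.

Suppose instead that $s\ge1/\tau$ throughout $I$. The same argument with $Q_-$ bounds $g$ away from zero on $I\cap(0,\alpha_0]$. The left endpoint of $I$ must then be $0$, and $\dot s=gs$ gives $s\to0$ as $\alpha\to0$. This is again a contradiction.

The first assertion follows by continuity. The second is the case $\tau=1$ together with Lemma 3.

For optimality, take Example 5 with $1/q$ slightly less than $4\tau(1+\tau)$. Then $\sup\kappa=1/q$, while $4qs(1+s)\le1$ shows that $s<\tau$ for every $\alpha$. When $\tau=1$, the functional $J$ has no nontrivial stationary point at all. ∎

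The theorem also covers invertible matrices. For these, the rule in [4] returns $\alpha=0$ and is reported to fail. Theorem 6 shows that a nontrivial local minimizer is still present whenever the L-curve has a sharp corner.

### 3.4 Comparison with the L-curve method

**Theorem 7.** *Let $\kappa_0=\kappa(\alpha_0)\ge8$ and $r=\sqrt{1-8/\kappa_0}$. Let $x_M=x_{\alpha_M}$ be the local minimizer given by Theorem 6. Then*

$$\frac{\|x_{\alpha_0}-x_M\|^2}{\|x_M\|^2}+\frac{\|T(x_{\alpha_0}-x_M)\|^2}{\|Tx_M-y\|^2}\ \le\ \frac{4(1-r)}{(3+r)^2}\ =\ \frac{32}{(1+r)(3+r)^2}\cdot\frac1{\kappa_0} \tag{3.6}$$

*and*

$$\kappa(\alpha_M)\ \ge\ \frac{\sqrt2\,r}{1-r}\ =\ \frac{r(1+r)}{4\sqrt2}\,\kappa_0 . \tag{3.7}$$

*Both bounds are optimal for every $\kappa_0\ge8$. In particular, $\|x_{\alpha_0}-x_M\|\le2\kappa_0^{-1/2}\|x_M\|$.*

*Proof.* Put $q=1/\kappa_0$, and let the subscripts $0$ and $M$ denote values at $\alpha_0$ and $\alpha_M$. Let $E$ be the left side of (3.6), and let $d=x_{\alpha_0}-x_M$. The Tikhonov functional with parameter $\alpha_M$ is quadratic and is minimized at $x_M$, so

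$$\|Td\|^2+\alpha_M\|d\|^2=(\rho_0+\alpha_M\eta_0)-(\rho_M+\alpha_M\eta_M).$$

Dividing by $\rho_M=\alpha_M\eta_M$ gives

$$E=\frac{\rho_0}{\rho_M}+\frac{\eta_0}{\eta_M}-2 .$$

Assume first that $s_0\le1$, and use $s$ as the variable on $[\alpha_0,\alpha_M]$. By Lemma 4,

$$g\ge g_*(s):=\sqrt{1-4qs(1+s)} . \tag{3.8}$$

At $s=1$, formula (3.3) reads $\kappa=\sqrt2\,g/(1-g)$. Since $g_*(1)=r$, we obtain (3.7).

Let $f=(1-g)/g$. From $\dot\gamma=(b,-a)$, $\dot s=gs$ and $2a=(1-g)/(1+s)$ we get

$$U:=\ln\frac{\eta_0}{\eta_M}=\int_{s_0}^1\frac{f\,ds}{s(1+s)},\qquad V:=\ln\frac{\rho_M}{\rho_0}=\int_{s_0}^1\frac{f\,ds}{1+s}.$$

Let $U_*$ and $V_*$ be the corresponding integrals over $(0,1)$ with $g_*$ in place of $g$. These are the values for Example 5 as $\alpha_0\to0$. With $v_M=(1-r)/4$, they therefore satisfy

$$e^{U_*}=\frac1{(1-v_M)^2},\qquad e^{-V_*}=\frac q{q+v_M^2}=\frac{1-2v_M}{1-v_M}.$$

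By (3.8) and $s\le1$, we have $U_*-U\ge V_*-V\ge0$. Since $U,V\ge0$,

$$e^{U_*}-e^U\ \ge\ U_*-U\ \ge\ V_*-V\ \ge\ e^{-V}-e^{-V_*}.$$

Consequently

$$E=e^U+e^{-V}-2\ \le\ e^{U_*}+e^{-V_*}-2=\frac{v_M}{(1-v_M)^2}=\frac{4(1-r)}{(3+r)^2}.$$

If $s_0>1$, use $Q_-$ and the variable $1/s$, and put $U=\ln(\rho_0/\rho_M)$ and $V=\ln(\eta_M/\eta_0)$. Inequality (3.8) and the two integrals keep the same form, so the same proof applies.

For optimality, take Example 5 with $q<1/\kappa_0$, and let $\alpha_0$ be the first parameter at which $\kappa=\kappa_0$. As $q\uparrow1/\kappa_0$ we have $\alpha_0\to0$, because the limiting example has $\kappa<\kappa_0$ at every fixed $\alpha>0$. Both (3.6) and (3.7) become equalities in this limit. ∎

For large $\kappa_0$, the bounds (3.6) and (3.7) are asymptotic to $1/\kappa_0$ and $\kappa_0/\sqrt8$. Thus the solution of (1.1) captures a fixed fraction of the curvature of the corner.

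Theorem 7 also transfers convergence between the methods. Along any sequence of data whose corner curvatures tend to infinity, the corner solutions converge, strongly or weakly, if and only if the associated minimizers of $J$ do. The limits are the same.

## 4 Uniqueness of the corner

### 4.1 Critical points of the curvature

We use the variables

$$z=\frac{s-1}{s+1}\in(-1,1),\qquad p=\frac{1-z^2}{1+z^2}=\frac{2ab}{a^2+b^2}\in(0,1],\qquad\Gamma=3-6\beta .$$

The triple $(z,g,\Gamma)$ determines $(a,b,\beta)$. In this section a prime denotes twice the dot derivative. Since $a=(1-g)(1-z)/4$ and $b=(1-g)(1+z)/4$, equations (3.2) and (3.3) become

$$z'=(1-z^2)g,\qquad g'=-(1-g)\big(\Gamma+(2g-1)z\big),\qquad\Gamma'=\frac{\Gamma^2}3-3+48\sigma^2, \tag{4.1}$$

$$\kappa=p\sqrt{1+p}\;\frac g{1-g}. \tag{4.2}$$

Where $g>0$, we put

$$w=\frac{1-g}{pg}=\frac{\sqrt{1+p}}{\kappa}.$$

Let $w_0=0.25534\ldots$ be the positive root of $3w^3+10w^2+9w=3$, and let

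$$\kappa_*=\sqrt2/w_0=5.538\ldots$$

**Theorem 8.** *At every critical point of $\kappa$ where $g>0$ and $w<w_0$, we have $\kappa''<0$. In particular, every critical point with $\kappa>\kappa_*$ is a strict local maximum. The constant $\kappa_*$ is optimal.*

*Proof.* Put $n=2+3p$ and $H=2g-1+ng^2$. From (4.1) we get $p'=-2zgp(1+p)$. Logarithmic differentiation of (4.2) then gives

$$\frac{\kappa'}{\kappa}=-\frac Ng,\qquad N=\Gamma+zH .$$

At a critical point, $N=0$ and $\kappa''=-\kappa N'/g$. We must show that $N'>0$.

When $N=0$ we have $\Gamma=-zH$ and $g'=(1-g)g^2nz$. Substituting these into

$$N'=\Gamma'+z'H+z\big(3g^2p'+2(1+ng)g'\big)$$

gives $N'=48\sigma^2+\Phi$, where

$$\Phi=-3+(1-z^2)gH+\frac{z^2}3\Big[H^2-18p(1+p)g^3+6ng^2(1-g)(1+ng)\Big].$$

Using $z^2=(1-p)/(1+p)$ and collecting powers of $g$, we obtain

$$\begin{aligned}3(1+p)\Phi={}&(-20-40p+15p^2+45p^3)g^4+(20+40p+6p^2-36p^3)g^3\\&+(12+12p-12p^2)g^2-(4+2p)g-(8+10p).\end{aligned}$$

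Now substitute $1/g=1+pw$. The result is

$$\frac{\Phi}{p^2g^4}=3-6(2p-1)w-\frac{16+18p+4p^2}{1+p}w^2-\frac{p(12+14p)}{1+p}w^3-\frac{p^2(8+10p)}{3(1+p)}w^4 .$$

The four coefficients that follow the minus signs are increasing in $p$ on $[0,1]$. At $p=1$ they equal $6$, $19$, $13$ and $3$. Hence

$$\frac{\Phi}{p^2g^4}\ \ge\ 3-6w-19w^2-13w^3-3w^4=(1+w)(3-9w-10w^2-3w^3), \tag{4.3}$$

with equality when $p=1$. The right side is positive for $w<w_0$. If $\kappa>\kappa_*$, then $w\le\sqrt2/\kappa<w_0$. Optimality is proved in Section 4.2. ∎

### 4.2 A family of special cases

For $q\ge1/4$, put $v=\alpha/(1+\alpha)$ and $u=1-v$, and consider the *reference curve*

$$\rho=q+v^2,\qquad\eta=q+u^2 .$$

These functions are the limits as $L\to\infty$ of the functions $\rho$ and $\eta$ for

$$T=\begin{pmatrix}1&0\\0&L\\0&0\end{pmatrix},\qquad y=\begin{pmatrix}1\\L\sqrt q\\\sqrt q\end{pmatrix}. \tag{4.4}$$

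The convergence is locally uniform in $\alpha$, together with all derivatives.

On the reference curve, (3.1)–(3.3) hold with

$$a=\frac{u^2v}{q+u^2},\qquad b=\frac{uv^2}{q+v^2},\qquad\beta=v,\qquad\sigma=0 .$$

Lemma 4 and the calculations of Section 4.1 therefore apply to it. Here $\sigma=0$ and $\beta>a$ at every point. By Lemma 2, this combination never occurs on an actual L-curve.

At $\alpha=1$ we have $z=\Gamma=0$. This point is critical, with $p=1$ and $\kappa=(4q-1)/\sqrt2$. Choose $q$ so that this value is any given number in $(0,\kappa_*)$. Then $w>w_0$, and equality in (4.3) gives $\kappa''>0$. For large $L$, the curvature for (4.4) has a nondegenerate local minimum with nearly the same value. This proves the optimality in Theorem 8.

**Lemma 9.** *For $1/4\le q\le9/4$, the reference curve can be written as a graph $g=g_q(z)$ over $-1<z<1$. The function $g_q(z)$ is continuous in $(q,z)$, and it is positive and smooth except at $(1/4,0)$, where it vanishes. Moreover:*

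1. *$\kappa<8$ on each of these curves;*
2. *$w\le1/4$ on the curve with $q=9/4$.*

*Proof.* Let $m=uv\in(0,1/4]$. Then $u\rho+v\eta=q+m$. Define

$$\begin{aligned}G&=\rho\eta=q^2+(1-2m)q+m^2,\\ F&=G-2m(q+m)=q^2+(1-4m)q-m^2,\\ D&=u^2\rho^2+v^2\eta^2=(1-2m)(q^2+m^2)+4m^2q .\end{aligned}$$

We have $a+b=m(q+m)/G$, $ab=m^3/G$ and $a^2+b^2=m^2D/G^2$. It follows that

$$g=\frac FG,\qquad\kappa=\frac{GF}{D^{3/2}},\qquad w=\frac{(q+m)D}{GF}.$$

Here $F\ge q^2-m^2\ge0$, and $F=0$ only when $q=m=1/4$. Thus $s=v\eta/(u\rho)$ increases strictly from $0$ to $\infty$. This gives the graph and its stated properties.

To prove 1, put $c=1-2m\in[1/2,1]$. Then $G=q(q+c)+m^2$ and $F=q(q+2c-1)-m^2$. Since $c\ge2c-1$, we have $GF\le q^2(q+c)(q+2c-1)$. Also $D\ge cq^2$. Therefore

$$\kappa\le\frac{(q+c)(q+2c-1)}{q\,c^{3/2}} .$$

The right side is convex in $q$, so it suffices to check the two endpoints.

- At $q=1/4$ it equals $8c^{1/2}-c^{-1/2}-\frac34c^{-3/2}$. This increases with $c$ and is at most $25/4$.
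- At $q=9/4$ it equals $\frac54c^{-3/2}+\frac{23}9c^{-1/2}+\frac89c^{1/2}$. This is convex in $\ln c$. Its values at $c=1/2$ and $c=1$ are $11/\sqrt2$ and $169/36$, both less than $8$.

To prove 2, put $q=9/4$ and $k=4m\in(0,1]$. Then

$$16G=117-18k+k^2,\qquad16F=117-36k-k^2,\qquad32D=162-81k+20k^2-k^3 .$$

Multiplying out gives

$$256\big(GF-4(q+m)D\big)=(1-k)(2025+243k+99k^2-7k^3)\ge0 . \qquad ∎$$

### 4.3 Sharp corners and local minimizers

Theorem 8 alone would allow two sharp corners on one convex arc, with the curvature dropping to $\kappa_*$ or below between them. The reference curves exclude this.

**Theorem 10.** *Let $I$ be a convex arc. The set $S=\{\alpha\in I:\kappa(\alpha)\ge8\}$ is empty or connected. It contains at most one critical point of $\kappa$, and such a point is a strict local maximum. In particular, $I$ contains at most one sharp corner.*

*Proof.* Let $\alpha_1<\alpha_2$ belong to $S$, and let $z_1<z_2$ be the corresponding values of $z$. We regard $g$ as a positive smooth function of $z\in[z_1,z_2]$.

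*Step 1: $g>g_{1/4}$ on $[z_1,z_2]$.* By Lemma 4, on this interval

$$Q_+\le Q_+(\alpha_1)<\tfrac18,\qquad Q_-\le Q_-(\alpha_2)<\tfrac18 .$$

The reference curve with $q=1/4$ has $g=0$ at $z=0$, so (3.4) gives $Q_\pm=1/8$ there. By monotonicity, it has $Q_+\ge1/8$ for $z\le0$ and $Q_-\ge1/8$ for $z\ge0$. Comparing (3.4) for the two curves at the same $z$ gives $g^2>g_{1/4}^2$.

*Step 2: $g>g_{9/4}$ on $[z_1,z_2]$.* Suppose not. By continuity and compactness, there is a first $q\in(1/4,9/4]$ at which the graphs meet. For this $q$, we have $g\ge g_q$ on $[z_1,z_2]$, with equality at some point $\bar z$.

By (4.2), the two curves have the same curvature at $\bar z$. This curvature is less than $8$ by Lemma 9, so $z_1<\bar z<z_2$. The first derivatives of $g$ and $g_q$ therefore agree at $\bar z$, and the second derivative of $g-g_q$ is nonnegative there.

By (4.1), both curves satisfy

$$\frac{dg}{dz}=-\frac{(1-g)\big(\Gamma+(2g-1)z\big)}{(1-z^2)g},\qquad\frac{d^2g}{dz^2}=\Psi(z,g,\Gamma)-\frac{48(1-g)}{(1-z^2)^2g^2}\,\sigma^2,$$

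with the same function $\Psi$. The first equation shows that the curves have the same $\Gamma$ at $\bar z$, and hence the same $a$, $b$ and $\beta$. The second shows that the actual L-curve has $\sigma=0$ there. Lemma 2 then gives $\beta=a$, whereas $\beta>a$ on the reference curve. This is a contradiction.

*Step 3: conclusion.* At fixed $z$, the quantity $w=(1-g)/(pg)$ decreases as $g$ increases. Step 2 and Lemma 9 give $w<1/4<w_0$ on $[\alpha_1,\alpha_2]$. By Theorem 8, every critical point in this interval is a strict local maximum.

Thus $\kappa$ has no local minimum in $(\alpha_1,\alpha_2)$, and so $[\alpha_1,\alpha_2]\subset S$. Any critical point in $S$ is a strict local maximum by Theorem 8, and two of them would enclose a local minimum. ∎

**Corollary 11.** *Theorem 6 assigns distinct local minimizers of $J$ to distinct sharp corners.*

*Conversely, suppose that $y\notin D(T^\dagger)\setminus R(T)$. Then every convex arc on which $\kappa$ reaches $8$ contains exactly one sharp corner and exactly one solution of (1.1).*

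*Proof.* The first assertion follows from Theorems 6 and 10, since $\eta$ is strictly decreasing.

For the second, only the existence of the corner remains to be shown. The set $S$ of Theorem 10 is a bounded interval that is closed in $(0,\infty)$. If it is compact, the maximum of $\kappa$ on $S$ is a sharp corner.

Otherwise $S=(0,\alpha_2]$ for some $\alpha_2$. This part of the L-curve has length $\int d\theta/\kappa\le\pi/16$. Hence $\eta$ stays bounded and $\rho$ stays bounded away from zero as $\alpha\to0$. The first property is the Picard condition $y\in D(T^\dagger)$, and the second gives $y\notin R(T)$. This case was excluded. ∎

### 4.4 Finite-dimensional problems

The case excluded in Corollary 11 contains the setting of [4, Chapter 3]. There $T$ is a matrix, and the component $\hat y$ of $y$ orthogonal to $R(T)$ is nonzero. We treat this setting directly. For $j=0,1,2$ let

$$M_j=\big\langle T^\dagger y,\ ((T^*T)^\dagger)^j\,T^\dagger y\big\rangle,\qquad\Delta(y)=\frac{M_2}{M_1}-\frac{2M_1}{M_0}.$$

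**Theorem 12.** *Let $T$ be a fixed matrix, and suppose that $0<8M_1\|\hat y\|^2<M_0^2$.*

1. *There is a convex arc with left endpoint $0$. It contains the smallest solution $\alpha_M$ of (1.1), and $x_{\alpha_M}$ is a strict local minimizer of $J$. This arc has exactly one sharp corner $\alpha_L$ if $\Delta(y)>0$, and none if $\Delta(y)<0$.*

2. *Let $y^*\in R(T)\setminus\{0\}$ satisfy $\Delta(y^*)>0$. As $y\to y^*$ with $\hat y\ne0$,*
$$\alpha_M\sim\frac{\|\hat y\|^2}{\|T^\dagger y^*\|^2},\qquad\alpha_L\sim\Delta(y^*)\,\alpha_M^2,\qquad\kappa(\alpha_L)\to\infty .$$

The asymptotic formula for $\alpha_M$ is from [4].

*Proof.* Put $\delta=\|\hat y\|$. Since $M_j=\int_{(0,\infty)}\lambda^{-1-j}d\mu$, as $\alpha\to0$ we have

$$\eta=M_0+O(\alpha),\quad\rho=\delta^2+O(\alpha^2),\quad a=\frac{M_1}{M_0}\alpha+O(\alpha^2),\quad\beta=\frac{M_2}{M_1}\alpha+O(\alpha^2).$$

These estimates are locally uniform in $y$ on the set where $T^*y\neq0$.

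By (3.3), $\kappa=gs/\big(a(1+s^2)^{3/2}\big)$. Hence $\kappa(0+)=M_0^2/(M_1\delta^2)>8$, and Theorem 6 gives the assertions about $\alpha_M$ in part 1.

Logarithmic differentiation with (3.2) gives, for small $\alpha$ with $s\le1$,

$$\frac{\dot\kappa}{\kappa}=g(1-3\sin^2\theta)-2b-\frac{1-3\beta+2a}{g}=3\Delta(y)\,\alpha-3g\sin^2\theta+O(\alpha^2+\alpha s). \tag{4.5}$$

For fixed $y$ we have $s=O(\alpha)$. If $\Delta(y)\neq0$, then $\dot\kappa$ has the sign of $\Delta(y)$ near $0$. If $\Delta(y)>0$, the curvature first increases and later falls to $0$, so it has a sharp corner on the arc. If $\Delta(y)<0$, a sharp corner would be preceded by a local minimum in $S$, contrary to Theorem 10. Uniqueness also follows from Theorem 10.

Now let $y\to y^*$. For each fixed $C$, uniformly on $0<\alpha\le C\delta^2$, we have

$$s\sim\alpha M_0/\delta^2,\qquad g\to1,\qquad\kappa\to\infty .$$

This gives $\alpha_M\sim\delta^2/M_0$. For fixed $\xi>0$, take $\alpha=\xi\delta^4/M_0^2$. Then $s^2\sim\xi\alpha$, and (4.5) becomes

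$$\dot\kappa/\kappa=3\alpha\big(\Delta(y^*)-\xi+o(1)\big).$$

Thus, for any fixed $0<\xi_1<\Delta(y^*)<\xi_2$, the derivative eventually changes sign between the two corresponding parameters. By Theorem 10, the critical point there is $\alpha_L$. ∎

In part 2, $\alpha_L/\alpha_M\to0$, while Theorem 7 shows that the relative distance between the solutions tends to zero. A sharp corner therefore forces the solutions to agree, but it does not force the parameters to be comparable.

## 5 Conclusions

### 5.1 Summary

A sharp corner of the L-curve is always accompanied by its own local minimizer of the multiplicative functional. The curvature needed to guarantee such a minimizer is exactly $8$, and (3.6) is the optimal bound on the distance between the two solutions. For corners of large curvature, this explains the agreement observed in [4].

These results compare the two methods with each other. They do not say that either solution is close to the exact solution. Also, when (1.1) has several roots, the root attached to a given corner need not be the smallest one, which is the root used in [4].

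### 5.2 Future work

The constants in Theorems 6, 7 and 8 are optimal. We have not determined the smallest constant that can replace $8$ in Theorem 10. The proofs rely on the spectral representation, and we do not know whether a curvature threshold exists for nonquadratic penalties such as total variation.
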